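# Bounding the stationarity error of Conservative Hamiltonian Monte Carlo uniformly over all iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative Hamiltonian Monte Carlo (CHMC) generates proposals with an energy-preserving integrator and uses an approximate Jacobian determinant in its acceptance probability. McGregor and Wan bounded its error from stationarity after one iteration by the supremum of the Jacobian error. However, one iteration does not determine what the chain samples, and on light-tailed targets this supremum need not decrease with the step size $\tau$. We show that, once the integration length is randomized with any positive probability, a bound of the same form holds after every number of iterations and for the invariant distribution. Up to an exponentially small remainder, the Jacobian need only be controlled below an energy level. The chain is geometrically ergodic, uniformly in small $\tau$, without convexity or a Lipschitz gradient. For the Average Vector Field scheme, we find the leading bias explicitly and reduce the bias from order $\tau^2$ to order $\tau^4$. On polynomial product targets in dimension $d$, we obtain the exact limiting error at the critical scale $\tau\asymp d^{-1/4}$, and a rejection-free correction which allows $\tau\asymp d^{-1/8}$.

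**Keywords:** Hamiltonian Monte Carlo | discrete gradient | approximate Jacobian | geometric ergodicity | asymptotic bias

Hamiltonian Monte Carlo (HMC) [1, 2] is a standard method for sampling a density $\pi\propto e^{-U}$ on $\mathbb R^d$. It draws a Gaussian momentum $p$, integrates the dynamics of $H(q,p)=U(q)+|p|^2/2$, and submits the endpoint to a Metropolis test. With the Leapfrog integrator, the energy error $\Delta H$ forces $\tau$ to scale like $d^{-1/4}$ on product targets [3]. Moreover, the chain is not geometrically ergodic for $U(q)=|q|^m$ with $m>2$ [4].

McGregor and Wan [5] removed the energy error by using an energy-preserving integrator. Such a map generally changes volume, and CHMC approximates its Jacobian determinant with some error $\epsilon$. Their main theorem concerns a proposal with bounded Jacobian $J$ which is reversible with respect to $R(q,p)=(q,-p)$. It states that one transition from the joint density $\Pi\propto e^{-H}$ produces a density $\Pi'$ with
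$$
|\Pi'(z)-\Pi(z)|\le\big(2+\mathcal O(\Delta H)+|1-\det J(Rz)|\big)\,\Pi(z)\,\|\epsilon\|_\infty. \tag{1}
$$

However, (1) does not say whether the chain converges or whether its errors accumulate. A convergence theory describing the bias and the rate is left open in [5]. The supremum in (1) is a second obstacle. For the quartic potential used in [5], the scaling $(q,p,\tau)\mapsto(cq,c^2p,\tau/c)$ leaves the scheme unchanged. Thus, for a given number of steps and with the determinant approximated by $1$, $\|\epsilon\|_\infty$ is independent of $\tau$.

Related results do not close these gaps. Perturbation theorems [6, 7] assume geometric ergodicity of a reference chain, and the sharp entrywise bounds of [8] concern finite state spaces. Geometric ergodicity is known for Leapfrog HMC under conditions requiring at most quadratic growth [9], and for randomized HMC with the exact flow [10]. Bou-Rabee, Mitra and Wibisono [11] bound the Rényi bias of unadjusted Leapfrog HMC, with explicit dimension dependence on smooth strongly log-concave targets. For light tails, Dobson et al. [12] prove geometric ergodicity of a one-step implicit midpoint sampler on convex potentials, with a radially symmetric leading term in the Metropolized case. Energy-preserving substeps have been used to obtain exponential integrability and ergodicity of Langevin discretizations [13, 14]. Finally, McKeon and Hegarty [15] construct integrators preserving both energy and volume, but these are not globally defined and are not the schemes used in CHMC.

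Here we extend (1) to all iterations and localize its hypothesis on the Jacobian. Both improvements come from energy preservation. Kinetic energy gained along a trajectory is discarded at the next momentum refreshment, which pulls the chain out of the tails. Also, no trajectory crosses an energy level, so the Jacobian at high energies never has to be estimated.

## 1. Stationarity of CHMC over all iterations

We take unit mass matrix and consider the discrete gradient scheme
$$
q'=q+\tfrac\tau2(p+p'),\qquad p'=p-\tau F(q,q'), \tag{2}
$$
under the following assumptions.

**(A1)** $U\in C^2(\mathbb R^d)$ is nonnegative, $|\nabla U(q)|\to\infty$ as $|q|\to\infty$, and
$$L:=\limsup_{|q|\to\infty}\|\nabla^2U(q)\|/|\nabla U(q)|<\infty.$$

**(A2)** $F$ is $C^1$, $F(q,q')=F(q',q)$, and $F(q,q')\cdot(q'-q)=U(q')-U(q)$. For some $K\ge1$, its derivatives $F_1=\partial_qF$ and $F_2=\partial_{q'}F$ satisfy
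$$\|F_1(q,q')\|+\|F_2(q,q')\|\le K\sup_{|x-q|\le|q'-q|}\|\nabla^2U(x)\|.$$

Up to an additive constant, (A1) holds with $L=0$ for every nonconstant polynomial with positive definite leading form, and for the generalized Gaussian potentials $\sum_i|q_i|^m/m$ with $m\ge2$. Assumption (A2) holds for both schemes proposed in [5]. These are the symmetrized Itoh–Abe scheme [16] and the Average Vector Field (AVF) scheme [17], for which
$$F(q,q')=\int_0^1\nabla U(q+s(q'-q))\,ds.$$

Equation (2) always has a solution, and every solution preserves $H$ (*SI Appendix*, Section A). Let $\Psi(q,p)$ be a solution minimizing $|q'-q|$, with ties broken measurably. Let $\mathcal J_N$ be a measurable function, used as the approximation of $\det J_{\Psi^N}$.

> **Pseudocode 1: One CHMC iteration from $q$**
>
> 1. Draw $p\sim\mathcal N(0,I)$ and, independently, a number of steps $N$.
> 2. Set $(q^*,p^*)=\Psi^N(q,p)$.
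> 3. Move to $q^*$ with probability $\alpha=\min\{1,\mathcal J_N(q,p)\}$. Otherwise stay at $q$.

**(A3)** There are $T>0$ and $w,a\in(0,1]$ such that $\mathcal J_N\ge a$ and $N$ takes values in $\{1,\dots,n\}$, where $n=\lceil T/\tau\rceil$, each with probability at least $w/n$.

Let $P$ be the resulting transition kernel and $\pi_k=\pi P^k$. We write $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$. Our main theorem is proved in *SI Appendix*, Sections A–D.

**Theorem 1 (Error bound on stationarity, uniform in the number of iterations).** *Assume (A1)–(A3). For every sufficiently small $\theta>0$, there are $\tau_0,\epsilon_0,C>0$ and $\rho\in(0,1)$, depending only on $U,K,T,w,a,\theta$, such that the following hold for $\tau\le\tau_0$.*

*(i) $P$ has a unique invariant distribution $\pi_\infty$, and*
$$\|P^k(q,\cdot)-\pi_\infty\|_{TV}\le Ce^{2\theta U(q)}\rho^k.$$

*(ii) Let $E\in(0,\infty]$ be such that $\Psi$ is a positively oriented $C^1$-diffeomorphism of $\{H<E\}$ with $(R\circ\Psi)^2=I$. Put $\epsilon_N=\det J_{\Psi^N}-\mathcal J_N$ and*
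$$
\bar\epsilon=\max_{N\le n}\sup_{H<E}|\epsilon_N|,\qquad \eta=\max_{N\le n}\sup_{H<E}e^{-\theta H}|\epsilon_N|\le\bar\epsilon .
$$
*If $\bar\epsilon\le\epsilon_0$, then for every $0\le k\le\infty$ and every Borel set $B$,*
$$
|\pi_k(B)-\pi(B)|\le C\eta\int_Be^{\theta U}d\pi+Ce^{-E/2}. \tag{3}
$$

*(iii) If the hypotheses of (ii) hold with $E=\infty$, then for every $0\le k\le\infty$, $\pi_k$ has a density satisfying, almost everywhere,*
$$
|\pi_k(q)-\pi(q)|\le Ce^{\theta U(q)}\pi(q)\,\eta,\qquad
\Big|\log\frac{\pi_k(q)}{\pi(q)}\Big|\le C\bar\epsilon\,(1+U(q)).
$$

Part (iii) is the counterpart of (1) for all iterations. Part (ii) applies when no useful global Jacobian bound exists. For each finite $E$, its hypothesis on $\Psi$ is automatic when $\tau$ is small. If $U$ is convex, $L=0$ and $F$ is AVF, then (i) holds for *every* $\tau>0$ and $n\ge2$, with constants depending on $\tau$ and $n$ (Section C).

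The proof also improves (1) itself. Without (A1)–(A3), the factor in parentheses can be replaced by $\max\{e^{-\Delta H},\det J\}$, evaluated at $Rz$, and equality can occur (Lemma 2).

To express the error in terms of $\tau$, we add a smoothness assumption.

**(A4)** $U\in C^5$, and $\|\nabla^jU\|\le C(1+U)^M$ for $1\le j\le5$ and some $C,M$.

Define
$$
\phi=\frac1{12}\Big(\operatorname{tr}\nabla^2U-\int\operatorname{tr}\nabla^2U\,d\pi\Big).
$$
We write $\mu=\nu+\mathcal O_\pi(\tau^j)$ if, for each small $\theta>0$, there are $C,\omega>0$ such that for all small $\tau$ and all Borel sets $B$,
$$
|\mu(B)-\nu(B)|\le C\tau^j\int_Be^{\theta U}d\pi+C\exp(-\tau^{-\omega}/2). \tag{4}
$$
The next result is proved in *SI Appendix*, Section E.

**Corollary 1 (Leading bias and fourth-order stationarity).** *Assume (A1), (A3) and (A4).*

*(a) For either scheme and $\mathcal J_N=1$, we have $\pi_k=\pi+\mathcal O_\pi(\tau^2)$, uniformly in $k\le\infty$.*

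*(b) For AVF and $\mathcal J_N=1$, we have $\pi_\infty=(1+\tau^2\phi)\pi+\mathcal O_\pi(\tau^4)$.*

*(c) For AVF and $\mathcal J_N=\max\{\frac12,e^{-\tau^2(\phi(q^*)-\phi(q))}\}$, we have $\pi_k=\pi+\mathcal O_\pi(\tau^4)$, uniformly in $k\le\infty$.*

*If $\nabla^2U$ is bounded, the last term of (4) can be omitted in all three statements.*

By (b), $\|\pi_\infty-\pi\|_{TV}=\frac12\tau^2\int|\phi|\,d\pi+\mathcal O(\tau^4)$. Hence the order in (a) is sharp, and the leading bias does not depend on the integration length. When $\nabla^2U$ is bounded, the estimates are pointwise with arbitrarily small $\theta$, so they also control Rényi divergences of every finite order.

### Implementation details

Assumption (A3) allows the fixed length $N=n$ with probability $1-w$, for any $w>0$. Some condition of this kind is necessary, since (3) is false for $w=0$, even on a Gaussian target (Section F). The bound $\mathcal J_N\ge a$ can always be enforced by truncation.

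The approximation in Corollary 1(c) needs the Laplacian of $U$ only at the two ends of the trajectory, as the integral in $\phi$ cancels. No determinants or traces are needed at intermediate steps.

## 2. Results

The constants in Theorem 1 depend on the dimension. We now treat two classes of targets for which the dimension dependence of the error can be made explicit.

### High dimensional product targets

For $U(q)=\sum_iu(q_i)$, the two schemes coincide and use only difference quotients of $u$. Let $\sigma^2$ be the variance of $u''$ under the density $\nu\propto e^{-u}$, and let $\Phi$ be the standard normal distribution function. The following is proved in *SI Appendix*, Section G.

**Theorem 2 (Dimensional scaling of the bias).** *Let $u\ge1$ be a polynomial of even degree at least four. Assume (A3) with $\mathcal J_N=1$. There are $\tau_0,C>0$ and $\rho<1$, independent of $d$, such that for $\tau\le\tau_0$ the chain has a unique invariant distribution $\pi_\infty$, and the following hold.*

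*(i) If $d\to\infty$, $\tau\to0$ and $\sqrt d\,\tau^2\to s\in[0,\infty]$, then*
$$\|\pi_\infty-\pi\|_{TV}\to2\Phi(s\sigma/24)-1.$$

*(ii) If (2) is applied to $u+\tau^2u''/12$ in place of $u$, the resulting kernel satisfies*
$$\|P^k(0,\cdot)-\pi\|_{TV}\le C\big(\sqrt d\,\tau^4+d\rho^k\big).$$

Thus uncorrected CHMC has the same critical scale $d^{-1/4}$ as Leapfrog HMC, with bias taking the place of rejections. The corrected chain still accepts every proposal. From the origin, it reaches accuracy $\delta$ in $\mathcal O(d^{1/8}\delta^{-1/4}\log(d/\delta))$ integrator steps.

### The quartic generalized Gaussian

Take $u(x)=1+x^4/4$, whose second moment is $m_2=2\Gamma(3/4)/\Gamma(1/4)\approx0.676$. In the limit of Theorem 2(i) with $s<\infty$, Section G shows that under $\pi_\infty$,
$$
\frac{\|q\|_4^4-d}{2\sqrt d}\ \Rightarrow\ \mathcal N(sm_2/4,\,1). \tag{5}
$$
Under $\pi$, the limit is $\mathcal N(0,1)$. For $d=40960$ and $\tau=0.1$, the formula gives an outward shift of about $0.34$ standard deviations. Its sign agrees with the bias toward larger norms observed in [5], although those experiments use a fixed length and inexact nonlinear solves.

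### Log-concave targets without derivative bounds

For finitely many iterations, convexity gives an explicit estimate with no hypothesis on the Jacobian. It also covers fixed integration lengths. See *SI Appendix*, Section H.

**Theorem 3 (Error bound by Fisher information).** *Let $U\in C^2$ be convex with $e^{-U}$ integrable. Use AVF with $\mathcal J_N=1$, any $\tau>0$ and any distribution of $N$. Then*
$$
\|\pi_k-\pi\|_{TV}\le\frac{k\tau^2\,\mathbb E N}{2}\int|\nabla U|^2d\pi .
$$

## 3. Discussion

We have shown that the Jacobian errors of CHMC do not accumulate, including on light-tailed targets where Leapfrog HMC is not geometrically ergodic. For AVF, the remaining bias favors regions where the Laplacian of $U$ is large, and its leading term can be cancelled.

Some limitations remain. Unlike (1), Theorem 1 assumes a confining potential and a discrete gradient scheme, and its constants are not explicit. We assume that (2) is solved exactly, so the effect of truncated Newton iterations is open. Singular potentials, such as that of the generalized $\chi$ distribution, are not covered. We also do not know whether the last term in (4) can be removed when the Hessian is unbounded.

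## 4. Materials and methods

All results are analytical. Randomizing the integration length is due to Mackenzie [18]; see also [10]. Lemma 4 adapts the short-time shooting argument used for Leapfrog HMC [9, 11]. Lemma 5 follows Hairer and Mattingly's proof of Harris' theorem [19]. Lemma 6 applies weighted-norm perturbation, in the spirit of Kartashov [20], to densities rather than measures.

The determinant formula (7) appears in [5]. The existence of an approximately invariant modified volume for AVF is expected from its conjugate-symplecticity up to order four [21]. Modifying the potential to cancel a leading error is a classical device [22].

# SI Appendix

Throughout, $\gamma$ is the standard Gaussian density, $\Pi=\pi\otimes\gamma$, and $\mathbb E_p$ averages over $p\sim\gamma$. The symbol $\mathbb E$ averages over integration lengths. We write $P_N$ for the kernel with a given length, so that $P=\mathbb EP_N$.

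## A. The integrator and a single iteration

Choose $\varrho_0$ so that $|\nabla U|\ge1$ outside the ball of radius $\varrho_0$. Unit-speed steepest descent lowers $U\ge0$ at rate at least one until it reaches this ball. Hence $U(q)\ge|q|-\varrho_0$, and $\int e^{sH}d\Pi<\infty$ for all $s<1$.

With $v=(q'-q)/\tau=(p+p')/2$, the scheme is equivalent to
$$
v+\tfrac\tau2F(q,q+\tau v)-p=0. \tag{6}
$$
The scalar product of the left side with $v$ is $|v|^2+\frac12(U(q+\tau v)-U(q))-p\cdot v$, which is positive on large spheres. So a solution exists by Brouwer's theorem. Every solution satisfies
$$\tfrac12(|p'|^2-|p|^2)=-\tau F\cdot v=U(q)-U(q').$$
It therefore preserves $H$, and $|v|\le\sqrt{2H}$. Note also that (A2) implies $F(q,q)=\nabla U(q)$.

**Lemma 1.** *Suppose $K\tau^2\|\nabla^2U(x)\|\le1$ whenever $|x-q|\le\tau\sqrt{2H(q,p)}$ and $H(q,p)<E$. Then on $\{H<E\}$ the solution of (2) is unique, $\Psi$ is an $R$-reversible $C^1$-diffeomorphism, and*
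$$
\det J_\Psi=\frac{\det(I+\frac{\tau^2}2F_1)}{\det(I+\frac{\tau^2}2F_2)}>0. \tag{7}
$$
*For AVF and convex $U\in C^2$, the conclusions hold on $\mathbb R^{2d}$ for every $\tau$.*

*Proof.* On the ball $|v|\le\sqrt{2H}$, which contains all solutions, the middle term of (6) is $\frac12$-Lipschitz. This gives uniqueness, and the implicit function theorem gives $\Psi\in C^1$. By symmetry of $F$, the point $(q,-p)$ solves (2) from $(q',-p')$. This gives reversibility, and hence a $C^1$ inverse.

We have $p=(q'-q)/\tau+\frac\tau2F$ and $p'=(q'-q)/\tau-\frac\tau2F$. So the maps from $(q,q')$ to $(q,p)$ and to $(q',p')$ have determinants $\tau^{-d}\det(I+\frac{\tau^2}2F_2)$ and $\tau^{-d}\det(I+\frac{\tau^2}2F_1)$. This proves (7).

In the convex AVF case, $F_1$ and $F_2$ are symmetric positive semidefinite. The left side of (6) is then a strongly monotone $C^1$-diffeomorphism in $v$, and the same argument applies. ∎

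**Lemma 2.** *Let $\Theta$ be any positively oriented, $R$-reversible $C^1$-diffeomorphism of an open $R$-invariant set. Put $S=R\circ\Theta$, $D=\det J_\Theta$, $\Delta H=H\circ\Theta-H$, and let $\mathcal J=D-\epsilon\ge0$. Define*
$$\alpha=\min\{1,e^{-\Delta H}\mathcal J\},\qquad\beta=(\alpha\circ S)\,e^{-\Delta H}D.$$
*Starting from $\Pi$, move from $z$ to $\Theta z$ with probability $\alpha(z)$, and to $Rz$ otherwise. The new density satisfies $\Pi'(Rz)-\Pi(Rz)=\Pi(z)(\beta-\alpha)(z)$, and*
$$
|\beta-\alpha|\le\max\{e^{-\Delta H}|\epsilon|,\ D\,|\epsilon\circ S|\}. \tag{8}
$$

*Proof.* The identity follows from the change of variables by the involution $S$, whose absolute Jacobian is $D$. Since $D\cdot(D\circ S)=1$,
$$
\beta=\min\{e^{-\Delta H}D,\ 1-D\,\epsilon\circ S\},\qquad
\alpha=\min\{e^{-\Delta H}D-e^{-\Delta H}\epsilon,\ 1\}.
$$
The minimum is $1$-Lipschitz in the maximum norm, which gives (8). ∎

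Equality in (8) occurs in the example of Section F.

## B. Drift from energy preservation

Fix $\theta\in(0,1/12]$ so small that
$$\lambda:=(1-2\theta)^{-d/2}(1-aw/8)<1,$$
and put $V=e^{\theta U}$ and $W=V^2$. The next lemma shows that a trajectory of high energy has large momentum at a fixed fraction of its steps. It holds even when the scheme does not resolve the dynamics.

**Lemma 3.** *Let $r,\bar\tau>0$ satisfy $4KLr\bar\tau<1$. There is $E_1$ such that, whenever $\tau\le\bar\tau$, $n\ge2$ and $n\tau\ge T$, every orbit $(q_j,p_j)$ of $\Psi$ with energy at least $E_1$ has $|p_j|>r$ for at least $n/4$ indices $j\in\{1,\dots,n\}$.*

*Proof.* Call $j$ slow if $|p_j|\le r$, and fast otherwise. Put $\varrho=r\bar\tau$ and choose $L'>L$ with $4KL'\varrho\le1$.

Let $j$ be slow and put $G=|\nabla U(q_j)|$. Since $U(q_j)\ge E_1-r^2/2$, both $|q_j|$ and $G$ are as large as we wish when $E_1$ is large. In particular, $\|\nabla^2U\|\le L'|\nabla U|$ on the ball of radius $\varrho$ about $q_j$. Gronwall's inequality gives $|\nabla U|\le e^{1/4}G\le 2G$ on this ball. By (A2),
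$$
|F(x,y)-\nabla U(q_j)|\le2KL'G\varrho\le G/2\quad\text{if }|x-q_j|+|y-x|\le\varrho. \tag{9}
$$
Let $\ell=\lfloor4r/(\tau G)\rfloor+1$, so that $\ell\tau G>4r$. We claim that $\ell\le n/2$ and that $j+\ell,\dots,j+2\ell-1$ are fast.

Suppose $\ell=1$. If $j+1$ were slow, then $|q_{j+1}-q_j|\le\tau r\le\varrho$. By (9), $|p_{j+1}-p_j|\ge\tau G/2>2r$, a contradiction.

Suppose $\ell\ge2$. Then $\ell\tau\le8r/G$. For large $E_1$, independently of $\tau$, this gives $\ell\tau\le T/2$ and $50r\ell\tau\le\varrho$. In particular, $\ell\le n/2$. We show by induction that for $0\le i\le2\ell$,
$$
|q_{j+i}-q_j|\le25ri\tau,\qquad |p_{j+i}-p_j+i\tau\nabla U(q_j)|\le i\tau G/2. \tag{10}
$$
Assume (10) for some $i<2\ell$. For $|v|\le25r$, (9) gives
$$
\big|p_{j+i}-\tfrac\tau2F(q_{j+i},q_{j+i}+\tau v)\big|\le r+\tfrac32i\tau G+\tfrac34\tau G\le r+3\ell\tau G\le25r.
$$
By Brouwer's theorem, (6) has a solution with $|v|\le25r$. The nearest solution, which defines $\Psi$, obeys the same bound. Applying (9) to it gives (10) for $i+1$. For $\ell\le i<2\ell$, (10) now yields $|p_{j+i}|\ge i\tau G/2-r>r$. This proves the claim.

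Finally, scan $1,\dots,n$ in order. At each slow index $j$ not yet covered, open the window $\{j,\dots,j+2\ell-1\}$, using the corresponding $\ell$. These windows are disjoint and cover all slow indices. In a complete window, at least half the indices are fast. Only the last window can extend past $n$, and it has at most $\ell\le n/2$ slow indices. So the slow indices outnumber the fast ones by at most $n/2$. ∎

Choose $r$ with $e^{-\theta r^2}=1/2$, and take $\tau\le\bar\tau$ with $\tau<T$. Energy preservation gives $W(q^*)=e^{2\theta H}e^{-\theta|p^*|^2}$, while $W(q)\le e^{2\theta H}$. Since $\alpha\ge a$,
$$
P_NW(q)\le\mathbb E_p\Big[e^{2\theta H}\big(1-\tfrac a2\mathbf 1_{\{|p^*|>r\}}\big)\Big].
$$
If $U(q)\ge E_1$, then for each $p$ the indicator equals one with probability at least $w/4$ over $N$. Also, $\mathbb E_pe^{2\theta H}=(1-2\theta)^{-d/2}W(q)$. Therefore, for a constant $b_0>0$ independent of $\tau$,
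$$
PW\le\lambda W\ \text{ on }\{U\ge E_1\},\qquad PW\le\lambda W+b_0\ \text{ on }\mathbb R^d. \tag{11}
$$

## C. Contraction and proof of Theorem 1(i)

**Lemma 4.** *For every $\varrho\ge1$, there are $\delta,\tau_0>0$ such that for $|x|,|y|\le\varrho$ and $\tau\le\tau_0$,*
$$\mathbb E\|P_N(x,\cdot)-P_N(y,\cdot)\|_{TV}\le1-\delta.$$

*Proof.* Let $\Lambda$ bound $|F|$ and $\|F_1\|+\|F_2\|$ on $\{|q|,|q'|\le6\varrho\}$. Choose $t_0\le T$ with $\Lambda t_0^2\le1/2$. Suppose $t=N\tau\in[t_0/2,t_0]$, $|q|\le\varrho$, and $p=\xi/t$ with $|\xi|\le3\varrho$. These initial conditions have energy bounded independently of $\tau$. For small $\tau$, Lemma 1 therefore applies and each step has length at most one. Summing (2) gives
$$
q_j=q+\frac jN\xi-\tau^2\sum_{i<j}\big(j-i-\tfrac12\big)F(q_i,q_{i+1}).
$$
The coefficients in the sum add up to $j^2/2$. By induction on $j\le N$, the last term has norm at most $1/4$ and $|q_j|\le5\varrho$. Differentiating shows that $M_0=\max_{j\le N}\|\partial_\xi q_j\|$ satisfies $M_0\le1+M_0/4$. Hence
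$$q_N=q+\xi+f(\xi),\qquad |f|\le1/4,\quad\|\partial_\xi f\|\le1/3.$$
By the contraction principle, $\xi\mapsto q_N$ is injective and its image contains the unit ball. Its Jacobian is at most $(4/3)^d$, and the density of $\xi$ is bounded below on $|\xi|\le3\varrho$. Since $\alpha\ge a$, $P_N(q,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on the unit ball. For $\tau\le t_0/4$, the event $N\tau\in[t_0/2,t_0]$ has probability at least $wt_0/(8T)$. ∎

For $b>0$, define
$$\|\mu\|_b=\int(\tfrac12+bW)\,d|\mu|,\qquad c(x,y)=1+bW(x)+bW(y).$$

**Lemma 5.** *There are $b>0$ and $\rho<1$, independent of small $\tau$, such that $\mathbb E\|\mu P_N\|_b\le\rho\|\mu\|_b$ for every signed measure $\mu$ of total mass zero.*

*Proof.* Put $W_*=4b_0/(1-\lambda)$. Take $\delta$ from Lemma 4 for a ball containing $\{W\le W_*\}$, and set $b=\delta/(4b_0)$. First let $\mu=\delta_x-\delta_y$ with $x\ne y$, and put $s=W(x)+W(y)$. By (11),
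$$
\mathbb E\|\mu P_N\|_b\le
\begin{cases}
1-\delta/2+\lambda bs,& s\le W_*,\\
1+\frac{1+\lambda}2bs,& s>W_*.
\end{cases}
$$
Both expressions are at most $\rho(1+bs)=\rho\,c(x,y)$ for a fixed $\rho<1$. A general $\mu\neq0$ is the integral of $\delta_x-\delta_y$ against $\mu_+(dx)\mu_-(dy)/\mu_+(\mathbb R^d)$. The integral of $c$ against this measure is $\|\mu\|_b$, which completes the proof. ∎

Thus $P$ is a contraction on the complete space of probability measures with finite $W$-moment. Its fixed point $\pi_\infty$ has $W$-moment at most $b_0/(1-\lambda)$ by (11). The estimate in Theorem 1(i) follows, and convergence from every point implies uniqueness.

Now let $U$ be convex, $L=0$ and $F$ be AVF. For any $\tau$ and $n\ge2$, Lemma 3 applies with $\bar\tau=\tau$ and $T=n\tau$. By (6), the proposal with $N=1$ has a positive density which is jointly continuous in $(q,q')$. This replaces Lemma 4 and proves (i) for every step size.

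## D. Proof of Theorem 1(ii) and (iii)

For each $N$, define $\beta$ on $\{H<E\}$ by Lemma 2 with $\Theta=\Psi^N$. Set $\beta=\alpha$ on $\{H\ge E\}$. If $\epsilon_0\le a/2$, then $D\circ S\ge a/2$ on $\{H<E\}$, so $D\le2/a$. By (8),
$$
|\beta-\alpha|\le\tfrac2a\min\{\bar\epsilon,\ \eta e^{\theta H}\}. \tag{12}
$$
We compare the operators
$$
P_Nh(q)=\mathbb E_p[\alpha h(q^*)+(1-\alpha)h(q)],\qquad
A_Nh(q)=\mathbb E_p[\beta h(q^*)+(1-\alpha)h(q)].
$$
Let $N_1,N_2,\dots$ be the successive lengths. For a function $h$ which may depend on them, put
$$
\|h\|=\sup_q\frac{(\mathbb E\,h(q)^2)^{1/2}}{V(q)} .
$$

**Lemma 6.** *Let $g$ be a nonrandom function with $\int g\,d\pi=1$ and $\|g\|<\infty$. Put $\zeta=\max_N\sup_q|A_Ng-g|/V$. If $\epsilon_0$ is sufficiently small, then for every finite $k$,*
$$
(g\pi)P_{N_1}\cdots P_{N_k}=(g+f_k)\pi+r_k,
$$
*where the function $f_k$ and the signed measure $r_k$ satisfy*
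$$\|f_k\|\le C\zeta,\qquad\mathbb E\|r_k\|_b\le C\|g\|e^{-E/2}.$$

*Proof. Step 1: $A_N$ propagates densities, up to a high-energy error.* Put $\chi_N(h)=(h\pi)P_N-(A_Nh)\pi$. For a test function $\psi$,
$$
\int\psi\,d\chi_N(h)=\int\big[\alpha h(q)\psi(q^*)-\beta h(q^*)\psi(q)\big]d\Pi .
$$
The integral over $\{H<E\}$ vanishes, by substituting $z\mapsto Sz$ in its first term. On the complement, $\beta=\alpha\le1$ and $U(q),U(q^*)\le H$. Thus
$$\int W\,d|\chi_N(h)|\le\int_{H\ge E}e^{2\theta H}\big(|h(q)|+|h(q^*)|\big)d\Pi.$$
If $h$ is independent of $N$, then since $3\theta\le1/4$,
$$
\mathbb E\|\chi_N(h)\|_b\le C\|h\|\int_{H\ge E}e^{3\theta H}d\Pi\le C\|h\|e^{-E/2}. \tag{13}
$$
Define $h_0=g$ and $h_{k+1}=A_{N_{k+1}}h_k+m_k$, where the constant $m_k$ is the total mass of $\chi_{N_{k+1}}(h_k)$. Then $\int h_k\,d\pi=1$. Set $f_k=h_k-g$, and let $r_k$ be the remainder in the statement. It has total mass zero.

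*Step 2: a contracting seminorm.* Put
$$
[f]^2=\sup_{x,y}\frac{\mathbb E|f(x)-f(y)|^2}{c(x,y)}.
$$
This seminorm vanishes on functions constant in $q$, and $[f]\le C\|f\|$. If $\int f\,d\pi=0$, then Jensen's inequality gives $\mathbb Ef(x)^2\le[f]^2\int c(x,y)\pi(dy)$, so that $\|f\|\le C[f]$.

Let $f$ be independent of $N$, and put $\mu=(\delta_x-\delta_y)P_N$. Its positive part has mass $m\le1$. If $m>0$, the Cauchy–Schwarz inequality gives
$$
|P_Nf(x)-P_Nf(y)|^2\le\frac1m\iint|f(x')-f(y')|^2\mu_+(dx')\mu_-(dy').
$$
Given $N$, the expectation of the right side is at most $[f]^2\|\mu\|_b$. If $m=0$, the left side vanishes. Lemma 5 now yields $[P_Nf]\le\sqrt\rho\,[f]$. Moreover, (12), Minkowski's inequality and $\mathbb E_pV(q^*)\le\mathbb E_pe^{\theta H}\le CV(q)$ give
$$\|(A_N-P_N)f\|\le C\bar\epsilon\|f\|.$$

*Step 3: the two recursions.* With $N=N_{k+1}$,
$$
f_{k+1}=P_Nf_k+(A_N-P_N)f_k+(A_Ng-g)+m_k.
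$$
Since $\int f_k\,d\pi=0$, Step 2 gives
$$[f_{k+1}]\le(\sqrt\rho+C\bar\epsilon)[f_k]+C\zeta.$$
Choose $\epsilon_0$ with $\sqrt\rho+C\epsilon_0<1$. As $f_0=0$, we obtain $\|f_k\|\le C\zeta$. Since $\zeta\le C\|g\|$, we also have $\|h_k\|\le C\|g\|$. Finally,
$$r_{k+1}=r_kP_N+\chi_N(h_k)-m_k\pi.$$
By Lemma 5 and (13), $\mathbb E\|r_{k+1}\|_b\le\rho\,\mathbb E\|r_k\|_b+C\|g\|e^{-E/2}$. As $r_0=0$, the lemma follows. ∎

*Proof of (ii).* Take $g=1$. Then $A_N1-1=\mathbb E_p(\beta-\alpha)$, so $\zeta\le C\eta$ by (12). Averaging Lemma 6 over the lengths proves (3) for finite $k$. Part (i) lets us pass to $k=\infty$. ∎

*Proof of (iii).* The first inequality is (3) with $E=\infty$. In this case $\chi_N=0$, so $\pi_k$ has relative density $\bar h_k=A^k1$, where $A=\mathbb EA_N$. By (12), $\alpha\ge a$ and Lemma 6, there is $\kappa=C\bar\epsilon$ such that
$$
e^{-\kappa}Ph\le Ah\le e^\kappa Ph\quad(h\ge0),\qquad|\log\bar h_k|\le\kappa\ \text{ on }\{U<E_1\}.
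$$
Reduce $\epsilon_0$ so that $t:=\kappa/\log(1/\lambda)\le1$. We claim that
$$
e^{-\kappa}W^{-t}\le\bar h_k\le e^\kappa W^t. \tag{14}
$$
This holds for $k=0$, and it holds on $\{U<E_1\}$ for every $k$. On $\{U\ge E_1\}$, Jensen's inequality and (11) give
$$
A(W^t)\le e^\kappa\lambda^tW^t=W^t,\qquad A(W^{-t})\ge e^{-\kappa}\lambda^{-t}W^{-t}=W^{-t}.
$$
So (14) follows by induction. Integrated over Borel sets, it passes to $k=\infty$. Taking logarithms completes the proof. ∎

The constants in Sections A–D depend on $U$ only through $d$, the rates in (A1), and bounds for $U,\nabla U,\nabla^2U$ on balls. They are uniform over families sharing these data.

## E. Proof of Corollary 1

Take $E=\tau^{-\omega}$ with $\omega>0$ small, or $E=\infty$ if $\nabla^2U$ is bounded. Write $\mathcal O_H(\tau^j)$ for a quantity bounded on $\{H<E\}$ by $C\tau^j(1+H)^{M'}$, with $M'$ independent of $\tau$ and $\omega$.

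For $H(q,p)<E$ and small $\tau$, we have $U\le C(1+H)$ within distance $\tau\sqrt{2H}$ of $q$. In the first case, $U$ cannot reach $H+1$ within this distance, because $C(2+H)^M\tau\sqrt{2H}<1$ for small $\omega$. In the second case, this follows from Taylor's theorem and $|\nabla U|^2\le CU$. So all derivatives in (A4) are $\mathcal O_H(1)$ on this ball, and Lemma 1 applies.

By symmetry, $F_1=F_2$ on the diagonal. For both schemes, the second derivatives of $F$ are bounded by a multiple of the third derivatives of $U$ on the ball. Hence $F_1-F_2=\mathcal O_H(\tau)$. For $\|X\|,\|Y\|\le\frac12$, differentiation along the segment from $Y$ to $X$ gives
$$
\log\frac{\det(I+X)}{\det(I+Y)}=\operatorname{tr}(X-Y)+\mathcal O\big((\|X\|+\|Y\|)\|X-Y\|\big).
$$
Thus (7) yields
$$
\log\det J_\Psi=\tfrac{\tau^2}2\operatorname{tr}(F_1-F_2)+\mathcal O_H(\tau^5)=\mathcal O_H(\tau^3). \tag{15}
$$
Put $D=\det J_{\Psi^N}$. The energy is constant along the orbit and $N\le2T/\tau$, so $\log D=\mathcal O_H(\tau^2)$. Also, $\log D\to0$ uniformly on $\{H<E\}$. This holds by the choice of $\omega$ in the first case, and because (7) gives $|\log D|\le C\tau$ in the second. For $\mathcal J_N=1$, it follows that $\bar\epsilon\to0$ and $\eta\le C\tau^2$. Theorem 1 proves (a).

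For AVF, let $f(s)=\operatorname{tr}\nabla^2U(q+s(q'-q))$. Then
$$
\operatorname{tr}(F_1-F_2)=\int_0^1(1-2s)f\,ds=-\int_0^1s(1-s)f'\,ds=-\tfrac16\big(f(1)-f(0)\big)+\mathcal O(\sup|f'''|).
$$
The last equality holds because $s(1-s)-\frac16$ is orthogonal to affine functions. Since $f'''=\mathcal O_H(\tau^3)$, the leading terms of (15) telescope along the orbit, giving
$$
\log D=-\tau^2\big(\phi(q^*)-\phi(q)\big)+\mathcal O_H(\tau^4). \tag{16}
$$
For the approximation in (c), the truncation is inactive on $\{H<E\}$ when $\tau$ is small, and $\mathcal J_N\to1$ uniformly there. By (16), $\bar\epsilon\to0$ and $\eta\le C\tau^4$. This proves (c).

For (b), take $g=1+\tau^2\phi$ in Lemma 6. Here
$$
A_Ng(q)-g(q)=\mathbb E_p\big[\mathbf 1_{H<E}\,(Dg(q^*)-g(q))+\mathbf 1_{H\ge E}\,(g(q^*)-g(q))\big].
$$
The first term is $\mathcal O_H(\tau^4)$ by (16). The second is absent if $E=\infty$. Otherwise, $|g(q^*)-g(q)|$ is bounded by a polynomial in $H$, and $\mathbf 1_{H\ge E}\le\tau^4H^{4/\omega}$. In both cases,
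$$
\zeta\le C\tau^4. \tag{17}
$$
Since $(g\pi)P^k\to\pi_\infty$ by Theorem 1(i), Lemma 6 proves (b). ∎

## F. Failure of the uniform bound for a fixed length

Let $d=1$ and $U=q^2/2$. Then $\Psi$ is a rotation through $2\arctan(\tau/2)$, so $D=1$. Take a large $N$ and a small $\delta>0$, and choose $\tau$ so that the total angle is $2\pi+\delta$. Then $q^*=q\cos\delta+p\sin\delta$, and $N=\lceil2\pi/\tau\rceil$ when $\delta$ is sufficiently small.

Let $\mathcal J_N=1-\varepsilon\mathbf 1_{\{p>0\}}$, so that $\bar\epsilon=\varepsilon$. The mean $x_k$ of $\pi_k$ satisfies
$$
x_{k+1}=x_k-(1-\varepsilon/2)(1-\cos\delta)x_k-\frac{\varepsilon\sin\delta}{\sqrt{2\pi}},
\qquad\text{so}\qquad
x_k\to-\frac{\varepsilon\cot(\delta/2)}{(1-\varepsilon/2)\sqrt{2\pi}}.
$$
The limit is unbounded as $\delta\downarrow0$, however small $\varepsilon$ and $1/N$ are. But (3) with $E=\infty$ would imply $|x_k|\le C\varepsilon$.

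In this example, $|\beta-\alpha|=\varepsilon$ wherever $pp^*>0$, so equality holds there in (8).

## G. Proof of Theorem 2 and of (5)

Since $u''$ is bounded below, (6) has a unique solution for small $\tau$, independently of $d$. Given the lengths, the coordinates therefore evolve as independent one-dimensional chains. Applying Lemma 5 to each coordinate gives
$$
\|P^k(x,\cdot)-P^k(y,\cdot)\|_{TV}\le\rho^k\sum_ic(x_i,y_i). \tag{18}
$$
Integrating $y$ against $P(x,\cdot)$ shows that $P^k(x,\cdot)$ is Cauchy in total variation. Its limit is independent of $x$ and is the unique invariant distribution.

Let $\phi=(u''-\int u''d\nu)/12$ and $g=1+\tau^2\phi$. For small $\tau$, we have $g\ge\frac12$. Let $\mu_k$ be the law of one coordinate after $k$ iterations from $g\nu$, given the lengths. Write $\operatorname{Hel}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Whenever $g+x+y\ge0$,
$$
(\sqrt{g+x+y}-\sqrt g)^2\le\min\{|x+y|,\ (x+y)^2/g\}\le4x^2/g+2|y|.
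$$
Any singular part of $\mu_k$ belongs to $r_k$ and contributes only its mass. So Lemma 6 and (17) give
$$
\mathbb E\operatorname{Hel}^2(\mu_k,g\nu)\le8\int\mathbb Ef_k^2\,d\nu+2\,\mathbb E|r_k|(\mathbb R)\le C\tau^8 .
$$
Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. The joint law after $k$ iterations from $(g\nu)^{\otimes d}$ is $\mathbb E\mu_k^{\otimes d}$. Hence
$$
\big\|(g\nu)^{\otimes d}P^k-(g\nu)^{\otimes d}\big\|_{TV}\le C\sqrt d\,\tau^4. \tag{19}
$$
The same bound holds with $\pi_\infty$ in the first position.

*Part (i).* Suppose $s<\infty$. The right side of (19) tends to zero, so we may replace $\pi_\infty$ by $(g\nu)^{\otimes d}$. Under $\pi=\nu^{\otimes d}$, the log-likelihood ratio is
$$
Z_d=\tau^2\sum_i\phi(q_i)-\frac{\tau^4}2\sum_i\phi(q_i)^2+\mathcal O\Big(\tau^6\sum_i|\phi(q_i)|^3\Big).
$$
By the central limit theorem and the law of large numbers, $Z_d\Rightarrow\mathcal N(-v^2/2,v^2)$ with $v=s\sigma/12$. The total variation distance equals $\int(1-e^{Z_d})_+d\pi$, which therefore converges to $2\Phi(v/2)-1$.

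If $s=\infty$, project onto the first $\lfloor s_0^2/\tau^4\rfloor$ coordinates. Their law is the invariant distribution in that dimension, and projection cannot increase total variation. Apply the finite case and let $s_0\to\infty$.

*Part (ii).* For small $\tau$, the polynomials $u_\tau=u+\tau^2u''/12$ satisfy (A1) and (A4) uniformly, and their second derivatives have a common lower bound. Thus (18) and (19) hold with uniform constants for the corresponding $\nu_\tau$ and $g_\tau$. Since $\phi$ is a polynomial bounded below and has $\nu$-mean zero,
$$
\frac{\nu_\tau}{\nu}=\frac{e^{-\tau^2\phi}}{\int e^{-\tau^2\phi}d\nu}=1-\tau^2\phi+\mathcal O(\tau^4u^2),\qquad
g_\tau=1+\tau^2\phi+\mathcal O(\tau^4u).
$$
So $g_\tau\nu_\tau/\nu-1$ is bounded by $\tau^4$ times a fixed polynomial, and $\operatorname{Hel}^2(g_\tau\nu_\tau,\nu)\le C\tau^8$. Combine this with (19), and with (18) for $x=0$ and $y\sim(g_\tau\nu_\tau)^{\otimes d}$. This proves (ii). ∎

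For the quartic potential, integration by parts gives the moments $m_4=1$, $m_6=3m_2$ and $m_8=5$ of $\nu$. Also, $\phi=(x^2-m_2)/4$. Under $g\nu$, the variable $x^4$ therefore has mean $1+\tau^2m_2/2$, variance tending to $4$, and bounded third moment. Lyapunov's central limit theorem and (19) prove (5).

## H. Proof of Theorem 3

Assume $\mathcal I:=\int|\nabla U|^2d\pi<\infty$. By Lemma 1, $\Psi$ is a diffeomorphism, and energy preservation gives
$$
\|\Psi_\#\Pi-\Pi\|_{TV}=1-\int\min\{1,\det J_\Psi\}\,d\Pi .
$$
Both determinants in (7) are at least one. Hence the minimum is at least $1/\det(I+\frac{\tau^2}2F_2)$, which is the Jacobian of the change of variables from $p$ to $v$ in (6). With $q'=q+\tau v$, we have
$$
\tfrac12|p|^2=\tfrac12|v|^2+\tfrac12\big(U(q')-U(q)\big)+\tfrac{\tau^2}8|F|^2 .
$$
Let $X$ and $Y$ be the larger and the smaller of $\sqrt{\pi(q)}$ and $\sqrt{\pi(q')}$. It follows that
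$$
\|\Psi_\#\Pi-\Pi\|_{TV}\le\iint\Big[\frac{X^2+Y^2}2-XYe^{-\tau^2|F|^2/8}\Big]\gamma(v)\,dq\,dv .
$$
The bracket equals $\frac12(X-Y)^2+XY(1-e^{-\tau^2|F|^2/8})$. Since $XY\le2Y^2+\frac14(X-Y)^2$, it is at most
$$\tfrac34(X-Y)^2+\tfrac{\tau^2}4Y^2|F|^2.$$

The fundamental theorem of calculus and Jensen's inequality give
$$\iint(X-Y)^2\gamma\,dq\,dv\le\tau^2\int|\nabla\sqrt\pi|^2dq=\tau^2\mathcal I/4.$$
By log-concavity, $Y^2\le\pi(q+s\tau v)$ for $0\le s\le1$. Therefore
$$
\iint Y^2|F|^2\gamma\,dq\,dv\le\int_0^1\!\iint\big(\pi|\nabla U|^2\big)(q+s\tau v)\,\gamma(v)\,dq\,dv\,ds=\mathcal I .
$$
Thus $\|\Psi_\#\Pi-\Pi\|_{TV}\le\frac7{16}\tau^2\mathcal I$. Total variation does not increase under measurable maps or Markov kernels. Applying the triangle inequality over the $N$ steps, and then over the $k$ iterations, proves the theorem. ∎
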